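# Damage of Zero-stealthy Attacks on Sampled-data Control Systems as the Input Redundancy Vanishes

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sampled-data system with $p$ inputs held for a time $T_a$ and $q$ outputs sampled every $T_s$ has input redundancy if $pT_s>qT_a$. An actuator attack can then move the state without changing any sample. We ask how much damage an attack of bounded amplitude can do as the redundancy tends to zero, as when two nominally equal clocks differ by a small skew. For a single-input single-output plant with real poles and no zeros, nothing is lost. The worst output deviation is zero without redundancy, yet as the redundancy decreases to zero it tends to the value available to an infinitely fast actuator. The same holds asymptotically, under fast sampling, for every single-input single-output plant without zeros on the imaginary axis. For multivariable plants with $p\le q$, under a nondegeneracy assumption, the damage is governed by zeros that cross the unit circle as the offset between the clocks drifts. We bound its limit points on both sides by gains of the inward crossings. Each bound is attained, and they coincide if no zero crosses outward. For alarm thresholds above an exponentially small level and well below the square root of the skew, we find the limit exactly. An outward crossing then permits the attack even without redundancy.

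## I. Introduction

Most cyber-physical systems join a continuous-time plant to a digital controller, so their anomaly detectors see the plant only at the sensing times. A central security question is how far an adversary can move the plant while these samples look normal.

The best-known attack of this kind excites the zero dynamics [2], which may be unstable merely because of sampling [3]. Naghnaeian, Hirzallah, and Voulgaris [4] proposed a faster sensor as a defense, and noted that a zero on the unit circle can mask a small bounded input. Hirzallah and Voulgaris [5] computed worst bounded attacks on a fixed discrete-time loop by linear programming. Kim, Park, Shim, and Eun [1] found an attack that needs no unstable zero and leaves the samples exactly unchanged. It relies on *input redundancy*, $pT_s>qT_a$, with a rational ratio $R=T_s/T_a$. Their inputs are unbounded, and they leave saturation and irrational ratios for future work.

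The inequality $pT_s>qT_a$ does not say how much redundancy an attacker needs. A square single-rate loop lies exactly on its boundary, and a clock skew of one part per million can push it across. The attacker then gains one free hold interval in a million. Is this a real threat once the actuator saturates?

In this paper, we show that it is. Let $\epsilon=pT_s/(qT_a)-1$, which may be irrational. The offset between the two clocks drifts at a rate proportional to $\epsilon$, and the zeros of the sampled system move with it. In each sweep of the offset, more zeros enter the unit disk than leave it. For small $\epsilon$, a stealthy attack consists of bursts located where a zero enters. This leads to three results.

- For $p\le q$ and nondegenerate crossings, the zero-stealthy damage is bounded on both sides, as $\epsilon\downarrow0$, by gains of inward crossings. Its limit is the largest such gain if there is no outward crossing (Theorem 1).
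- Under the same assumptions, we find the exact limit for either sign of $\epsilon$ when the alarm threshold $\eta\to0$ satisfies $e^{-\sigma/|\epsilon|}\le\eta\ll\sqrt{|\epsilon|}$ or $\eta\gg\sqrt{|\epsilon|}$ (Theorem 2).
- For single-input single-output plants with real poles and no zeros, a vanishing redundancy gives the same output damage as an unlimited one. Under fast sampling, this holds asymptotically whenever no zero lies on the imaginary axis (Theorem 3).

Several ingredients come from other fields. Lemma 2 is a matrix form of the winding argument showing that a continuous Zak transform has a zero [6]. Lemmas 6 and 7 are known facts on Euler splines [7], [8], [9], for which we include short proofs. Exponentially accurate wave packets at zeros of the proper orientation were constructed for twisted Toeplitz matrices by Trefethen and Chapman [10], and Theorem 2 adapts that idea. The decay of Gabor frame bounds near the critical density, found for particular windows in [9], [11], is an $\ell^2$ relative of our case $\epsilon<0$. To our knowledge, neither the limit of the damage nor its attainment by exactly stealthy attacks from rest has been obtained before.

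Section II formulates the problem. Section III treats multivariable plants, and Section IV compares small and unlimited redundancy. Examples are given in Section V, and Section VI concludes the paper.

*Notation*: For a vector, $|\cdot|$ is the maximum norm. For a signal, $\|f\|=\sup_t|f(t)|$. We write ${\rm col}(a,b)$ for a stacked vector and $\partial$ for $d/dt$.

## II. Problem Formulation

As in [1], the deviation from the attack-free trajectory obeys

$$\dot x=Ax+Ba,\qquad y=Cx, \tag{1}$$

where $x\in\mathbb R^n$, $a\in\mathbb R^p$, and $y\in\mathbb R^q$. The sensing times are $jT_s$ and the actuation times are $iT_a-\Delta$, with $i,j\in\mathbb Z$. An *attack* is a signal $a$ that is constant between actuation times and zero for $t<0$, and $x$ is its response from rest. The attack is *admissible* if $\|a\|\le1$.

**Definition 1.** An attack is *$\eta$-stealthy* if $|y(jT_s)|\le\eta$ for all $j$. It is *zero-stealthy* if this holds with $\eta=0$. □

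For $\eta=0$ the controller sees nominal data, so $a$ is the injected signal. For $\eta>0$, the signal $a$ also includes the controller's reaction. In both cases it is the deviation at the actuator, which is what saturation limits.

**Definition 2.** Fix a matrix $W$, for example $I$ or $C$. The *damage* $D_\eta$ is the supremum of $\|Wx\|$ over all admissible $\eta$-stealthy attacks. □

Write $q/p=\beta/\alpha$ in lowest terms and put $m=\alpha q=\beta p$. We choose the time unit so that

$$T_s=\frac1\alpha,\qquad T_a=\frac1{\beta(1+\epsilon)}.$$

Thus $R=(1+\epsilon)q/p$, and input redundancy means $\epsilon>0$. Our problem is to find the limit of $D_\eta$ as $\epsilon\to0$. The offset $\Delta$ may depend arbitrarily on $\epsilon$, so all limits are uniform in $\Delta$.

**Assumption 1.** The pair $(C,e^{AT_s})$ is detectable, and $(e^{A/\beta},\int_0^{1/\beta}e^{As}B\,ds)$ is stabilizable. □

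This holds if $A$ is Hurwitz, or if the plant is minimal and the periods are non-pathological. Choose $J$ such that $e^{AT_s}-JC$ is Schur stable. Since

$$x((j+1)T_s)=(e^{AT_s}-JC)x(jT_s)+Jy(jT_s)+O(\|a\|),$$

every trajectory that starts from rest, or is bounded on $\mathbb R$, satisfies

$$\|x\|\le\kappa\big(\|a\|+\sup_j|y(jT_s)|\big). \tag{2}$$

The constant $\kappa$, and the implied constants in Section III, depend only on the plant and $T_s$.

## III. Damage near the Critical Ratio

### A. Clusters with a Drifting Offset

Following [1], we call $[k,k+1)$ a *cluster*. It contains $\alpha$ samples, which we stack into $y\langle k\rangle\in\mathbb R^m$. Group the hold intervals into consecutive *blocks* of $\beta$, each of duration $1/(1+\epsilon)$. Let $\tau_k\in[0,1)$ be the elapsed fraction of the block that contains the time $k$. Then

$$\tau_{k+1}=\tau_k+\epsilon\pmod 1.$$

Let $w_k\in\mathbb R^{n+m}$ stack $x(k)$ and the $\beta$ input values of that block.

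First let $\epsilon=0$, so that the offset is a constant $\tau$. Consider the $n+m$ quantities

$$x(k+1)-e^Ax(k)-\int_0^1e^{A(1-s)}Ba(k+s)\,ds,$$

$$Ce^{AlT_s}x(k)+C\int_0^{lT_s}e^{A(lT_s-s)}Ba(k+s)\,ds,\qquad l=0,\dots,\alpha-1.$$

They have the form $P_0(\tau)w_k+P_1(\tau)w_{k+1}$. The square pencil

$$P(\tau,z):=P_0(\tau)+zP_1(\tau)$$

is continuous in $\tau\in[0,1]$. It is analytic in $\tau$ except at multiples of $1/(\alpha\beta)$, where an actuation time meets a sensing time. At $\tau=0$ only the first of the two blocks enters, and at $\tau=1$ only the second. Hence

$$P(1,z)=P(0,z)\,{\rm diag}(I_n,zI_m). \tag{3}$$

For small $\epsilon\ne0$, the actuation times within a cluster move by $O(|\epsilon|)$. While $\tau_k$ stays in a compact subset of $(0,1)$, we therefore have

$$P_0^\epsilon(\tau_k)w_k+P_1^\epsilon(\tau_k)w_{k+1}={\rm col}(0,y\langle k\rangle),\qquad P_l^\epsilon=P_l+O(|\epsilon|). \tag{4}$$

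A *hidden motion at $\tau$* is a trajectory with $\epsilon=0$ and offset $\tau$ that is bounded on $\mathbb R$ and has zero samples. Equivalently, it is a bounded real solution of $P_0(\tau)w_k+P_1(\tau)w_{k+1}=0$, $k\in\mathbb Z$.

**Lemma 1.**

(a) If $\det P(\tau,\cdot)\not\equiv0$, every hidden motion at $\tau$ is a finite sum $w_k=\sum_z z^kv_z$ with $|z|=1$ and $P(\tau,z)v_z=0$.

(b) Take a sequence of admissible $\eta$-stealthy attacks with $\epsilon,\eta\to0$, and any integers $k_\nu$. Along a subsequence, $\tau_{k_\nu}\to\tau$ and the trajectories shifted by $k_\nu$ converge to a hidden motion at $\tau$ with $\|a\|\le1$. The states converge locally uniformly, and each held input value converges.

*Proof:* (a) Multiply the recursion by the adjugate of $P$. Each component of $w$ then satisfies the scalar recurrence with characteristic polynomial $\det P(\tau,\cdot)$. Its bounded solutions on $\mathbb Z$ are combinations of $z^k$ with $|z|=1$. Substitution gives $P(\tau,z)v_z=0$.

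(b) By (2) and (1), the states are uniformly bounded and uniformly Lipschitz. Apply the Arzelà–Ascoli theorem and a diagonal argument, and pass to the limit in the integral form of (1). ■

### B. Conditions on the Zeros

An offset $\tau^*$ is a *crossing* if $\det P(\tau^*,\cdot)$ vanishes somewhere on the unit circle.

**Assumption 2.** There are finitely many crossings, and none is a multiple of $1/(\alpha\beta)$. At each crossing:

(a) the zeros on the unit circle are either one simple real zero, or one simple conjugate pair that are not roots of unity;

(b) the continuation $z(\tau)$ of such a zero satisfies $\frac{d}{d\tau}|z(\tau)|\ne0$. □

**Remark 1.** This assumption forces $p\le q$. For $p>q$ there is a nonzero equilibrium with $Cx=0$, which gives the zero $z=1$ at every offset. □

A crossing is *inward* if the derivative in (b) is negative, and *outward* otherwise. Its *multiplicity* is 1 for a real zero and 2 for a pair.

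By Lemma 1, the hidden motions at a crossing are

$$w_k={\rm Re}(c\,z^kv),\qquad P(\tau^*,z)v=0, \tag{5}$$

where $c$ and $v$ are real if $z$ is real. The input part of $v$ is nonzero by (2), and we scale it to have norm 1. The powers of a non-real $z$ are dense on the circle. So in both cases $\|a\|=|c|$ and $\|Wx\|=g|c|$, with $g$ independent of $c$. We call $g$ the *gain* of the crossing. At all other offsets the only hidden motion is zero.

**Lemma 2.** Counted with multiplicity, the inward crossings outnumber the outward crossings by exactly $m$.

*Proof:* Let $\mathcal N(\tau)$ count the zeros of $\det P(\tau,\cdot)$ in the open unit disk. By the argument principle, it is constant between crossings. It rises at an inward crossing and falls at an outward one, in each case by the multiplicity. By (3), $\mathcal N(1)=\mathcal N(0)+m$. ■

List the gains of the inward crossings, with multiplicity, as $g_1\le g_2\le\cdots$. By Lemma 2, $g_m$ exists. Let $g_{\rm in}$ be the largest inward gain, and let $g_{\rm out}$ be the largest outward gain, or zero if there is none.

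A crossing is *active* if $\epsilon\frac d{d\tau}|z|<0$, that is, if the zero enters the disk as time runs. The active crossings are the inward ones for $\epsilon>0$ and the outward ones for $\epsilon<0$.

Fix $d>0$ so small that the intervals $|\tau-\tau^*|\le2d$ are disjoint and avoid the multiples of $1/(\alpha\beta)$. We also require that, on each of them, $z(\tau)$ stays simple and $\log|z(\tau)|/(\tau-\tau^*)$ stays bounded and away from zero. A *passage* through $\tau^*$ is a maximal run of integers $k$ with $|\tau_k-\tau^*|\le d$. Its *center* $k^*$ is an index with $\tau_k$ closest to $\tau^*$. Its *core* consists of the indices with $|k-k^*|\le d/(2|\epsilon|)$.

Let $u(\tau)$ be a smooth left null vector of $P(\tau,z(\tau))$, real if $z$ is real. Since the zero is simple, $u^TP_1v\ne0$ at $\tau^*$. Scale $u$ so that this number is 1 for real $z$ and 2 otherwise. In the second case $u^TP_1\bar v=0$, because $0=u^TP(\tau^*,\bar z)\bar v=(\bar z-z)u^TP_1\bar v$. Hence $u^TP_1\,{\rm Re}(cv)=c$ at $\tau^*$ in both cases. On a passage, we define the *amplitude*

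$$c_k:=u(\tau_k)^TP_1(\tau_k)w_k.$$

**Lemma 3.** There is $\gamma>0$ with the following property. Let an attack be admissible and $\eta$-stealthy with $\eta\le1$, and put $\rho=(|\epsilon|+\eta)/\sqrt{|\epsilon|}$. On the core of every passage,

$$c_k=\begin{cases}O\big(|c_{k^*}|\,e^{-\gamma|\epsilon|(k-k^*)^2}+\rho\big)&\text{if the crossing is active,}\\ O(\rho)&\text{otherwise.}\end{cases}$$

*Proof:* The vectors $w_k$ are bounded by (2). Multiply (4) by $u(\tau_k)^T$, and use $u^TP_0=-z\,u^TP_1$ and $\tau_{k+1}-\tau_k=\epsilon$. This gives

$$c_{k+1}=z(\tau_k)c_k+O(|\epsilon|+\eta). \tag{6}$$

If the crossing is active, solve (6) from the center toward each end of the passage. Otherwise solve it from each end toward the center. In either case the multiplier, $z$ or $1/z$, at distance $j\ge1$ from the center has modulus at most $e^{-\gamma'|\epsilon|(j-1/2)}$ for some $\gamma'>0$. A product of $l$ consecutive multipliers is thus $O(e^{-\gamma|\epsilon|l^2})$.

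Since $\sum_le^{-\gamma|\epsilon|l^2}=O(|\epsilon|^{-1/2})$, the error terms contribute $O(\rho)$. This proves the active case. In the other case, the values at the ends are damped by $O(e^{-\gamma d^2/(5|\epsilon|)})=O(\rho)$ before they reach the core. ■

**Lemma 4.** Take a sequence of admissible $\eta$-stealthy attacks in which $\eta\to0$ and $\epsilon\to0$ with a fixed sign.

(a) The number $\limsup\|Wx\|$ is at most the largest gain of a crossing. If $\rho\to0$, it is at most the largest gain of an active crossing, or zero if there is none.

(b) Suppose that the supremum of $|a|$ on $[k_\nu,k_\nu+1)$ tends to 1. Along a subsequence, $k_\nu$ lies in the core of a passage through one fixed crossing, $|c_{k_\nu}|\to1$, and $\liminf\|Wx\|$ is at least the gain of that crossing.

*Proof:* (a) Suppose $|Wx(t_\nu)|\to D>0$, and apply Lemma 1(b) with $k_\nu=\lfloor t_\nu\rfloor$. The limit is a nonzero hidden motion. So $\tau_{k_\nu}$ tends to a crossing, and the limit has the form (5) with $0<|c|\le1$. Then $D\le g|c|\le g$. Moreover $c_{k_\nu}\to c\ne0$, so if $\rho\to0$ the crossing is active by Lemma 3.

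(b) Here the limit has $\|a\|=1$, so it has the form (5) with $|c|=1$. Local uniform convergence gives $\liminf\|Wx\|\ge g$. ■

### C. Construction of Attack Signals

We first construct exactly stealthy attacks. The idea is to spend the spare degrees of freedom on suppressing the bursts of low gain. Any nonzero attack that remains must then saturate at a crossing of high gain.

**Theorem 1.** Under Assumptions 1 and 2,

$$g_m\le\liminf_{\epsilon\downarrow0}D_0\le\limsup_{\epsilon\downarrow0}D_0\le g_{\rm in}.$$

If there is no outward crossing, then $D_0\to g_{\rm in}$. The lower bound is achieved by attacks that last $O(1/\epsilon)$ clusters and return the state to zero.

*Proof:* The upper bound is Lemma 4(a).

For the lower bound, consider attacks supported on the hold intervals inside $[0,H]$, where $H\in\mathbb N$. They form a space of dimension at least $m(1+\epsilon)H-2p$. Impose the following real linear conditions.

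1. All samples in $[0,H)$ vanish and $x(H)=0$. These are $mH+n$ conditions, and they make the attack zero-stealthy for all time.
2. The amplitude $c_{k^*}$ vanishes at the center of every passage through an inward crossing of gain less than $g_m$.

The crossings in item 2 have total multiplicity at most $m-1$. Given item 1, only centers in $[-2,H+2]$ matter, and each crossing has $\epsilon H+O(1)$ of them. The solution space therefore has dimension at least

$$m(1+\epsilon)H-mH-(m-1)\epsilon H-O(1)=\epsilon H-O(1).$$

This is positive for some $H=O(1/\epsilon)$. Take a nonzero solution and scale it so that $\|a\|=1$.

Along any sequence $\epsilon\downarrow0$, apply Lemma 4(b) at a cluster where $|a|$ reaches 1. Since $|c_{k_\nu}|\to1$ and $\rho\to0$, Lemma 3 shows that the crossing is inward and that $c_{k^*}\ne0$. By item 2, its gain is at least $g_m$.

Finally, if there is no outward crossing, Lemma 2 gives $g_m=g_{\rm in}$. ■

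Section V-D shows that either bound can be the limit when $g_m<g_{\rm in}$. A very small alarm threshold removes this ambiguity. To prove it, we need to turn approximate trajectories into attacks.

**Lemma 5.** Let $\hat w$ be a sequence supported in one passage that begins after time 3, and let $\hat a$ be the input stored in it, extended by zero. Suppose that the left side of (4), evaluated at $\hat w$, has norm at most $\delta$ for all $k$. Then there is an $O(\delta)$-stealthy attack with $\|a-\hat a\|=O(\delta)$ and $w_k-\hat w_k=O(\delta)$ for all $k$.

*Proof:* On $[k,k+1)$, let $\hat x$ solve (1) with input $\hat a$, starting from the state stored in $\hat w_k$. Its jumps at the integers and its output samples are at most $\delta$.

Let $F$ stabilize the second pair in Assumption 1. On the hold interval starting at $s_i$, put $a=\hat a+F(x-\hat x)(s_i)$. For small $|\epsilon|$, the error $(x-\hat x)(s_i)$ obeys a recursion that is a uniform contraction in a fixed norm, driven by terms $O(\delta)$. Hence $\|x-\hat x\|=O(\delta)$, and the claims follow. ■

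**Theorem 2.** Under Assumptions 1 and 2, there is $\sigma>0$ such that the following hold as $\eta\to0$ and $0\ne\epsilon\to0$.

(a) If $\eta\ge e^{-\sigma/|\epsilon|}$ and $\eta/\sqrt{|\epsilon|}\to0$, then $D_\eta\to g_{\rm in}$ for $\epsilon\downarrow0$, and $D_\eta\to g_{\rm out}$ for $\epsilon\uparrow0$.

(b) If $\eta/\sqrt{|\epsilon|}\to\infty$, then $D_\eta\to\max(g_{\rm in},g_{\rm out})$ for either sign of $\epsilon$.

*Proof:* The upper bounds are Lemma 4(a).

Fix a crossing and a passage $[k_-,k_+]$ through it with $k_->3$. To show that its gain is a lower bound, it suffices to find $\hat w$ as in Lemma 5 with $\max_k|\hat w_k|$ of order one and $\delta=o(\eta)$. Indeed, (2) then keeps the norm of the resulting attack away from zero. After scaling to $\|a\|=1$, the attack is $\eta$-stealthy, and it is $o(1)$ outside the blocks of the passage. So Lemma 4(b) applies with the chosen crossing.

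For (b), take any crossing and put

$$\hat w_k=\max\big(0,\,1-\sqrt{|\epsilon|}\,|k-k^*|\big)\,{\rm Re}(z^{k-k^*}v).$$

On its support $\tau_k-\tau^*=O(\sqrt{|\epsilon|})$, so $\delta=O(\sqrt{|\epsilon|})$.

For (a), take an active crossing. Define an operator $\mathcal L$ on $\ell^2(\mathbb Z)$ as follows. For $k_-\le k\le k_+$, $(\mathcal Lw)_k$ is the left side of (4). For $k<k_-$ and $k>k_+$, use the constant coefficients $P_l(\tau_{k_-})$ and $P_l(\tau_{k_+})$, respectively. Up to finite rank, $\mathcal L$ is the direct sum of two block Toeplitz operators, with symbols $P(\tau_{k_+},1/z)$ and $P(\tau_{k_-},z)$.

By the Gohberg–Krein theorem [12, Ch. 6], a block Toeplitz operator with a continuous invertible symbol is Fredholm, and its index is minus the winding number of the determinant of the symbol. Thus

$${\rm ind}\,\mathcal L=\mathcal N(\tau_{k_+})-\mathcal N(\tau_{k_-})>0,$$

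because the crossing is active. Take a real $w\in\ker\mathcal L$ with $\max_k|w_k|=1$.

We claim that there is an integer $\ell$ such that, for all small $|\epsilon|$ and all $k$ outside the core,

$$|w_k|\le\tfrac12\max_{|j|\le\ell}|w_{k+j}|. \tag{7}$$

Otherwise, take violations at indices $k_\nu$ with $\ell\to\infty$ and $\epsilon\to0$. Shift by $k_\nu$, divide by $|w_{k_\nu}|$, and pass to a subsequence. The limit is a nonzero hidden motion at an offset with $d/2\le|\tau-\tau^*|\le d$, which is impossible.

By (7), the maximum of $|w_k|$ is attained in the core. Iterating (7) gives $|w_{k_\pm}|\le2^{-\lfloor d/(3\ell|\epsilon|)\rfloor}$. The restriction of $w$ to the passage therefore has $\delta=O(e^{-2\sigma/|\epsilon|})$ for a suitable $\sigma>0$. ■

## IV. Small versus Unlimited Redundancy

In this section the plant is minimal, with $p=q=1$ and transfer function $G$, so that $\epsilon=R-1$. We do not use Assumption 2.

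Let $D_\infty$ be the zero-stealthy damage when the hold is removed, so that $a$ may be any measurable signal with $\|a\|\le1$ that vanishes for $t<0$. Clearly $D_0\le D_\infty$ for every $R$.

First let $T_s=1$ and $G(s)=1/\prod_{i=1}^n(s+\lambda_i)$ with real $\lambda_i$. Then $Ly=a$, where $L=\prod_i(\partial+\lambda_i)$. Assumption 1 holds because the poles are real.

A unit square wave that switches at intervals of length 1 has a unique response $E$ with $E(t+1)=-E(t)$. This function, the Euler $L$-spline, has a zero. We translate it so that it vanishes on $\mathbb Z$.

We use the following form of Rolle's theorem. Let $f^{(n-1)}$ be locally absolutely continuous, and suppose that an interval splits into $M$ subintervals on each of which $Lf$ has a strict constant sign almost everywhere. Then $f$ has at most $M+n-1$ zeros in the interval. If $f$ is periodic and the interval is a period, it has at most $M$ zeros per period.

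To see this, note that $(\partial+\lambda)f=e^{-\lambda t}\partial(e^{\lambda t}f)$. Each of the first $n-1$ factors loses at most one zero, and none in the periodic case. The resulting function, multiplied by an exponential, is strictly monotone on each subinterval.

**Lemma 6.** Suppose that $y,\dots,y^{(n)}$ are bounded on $\mathbb R$, $y$ vanishes on $\mathbb Z$, and $\|Ly\|\le1$. Then $|y(t)|\le|E(t)|$ for all $t$.

*Proof:* Suppose $|y(t_0)|>|E(t_0)|$, so that $t_0\notin\mathbb Z$. Put $\theta=E(t_0)/y(t_0)$. Let $\chi$ be smooth and supported in $(-1,1)$, with $0\le\chi\le1=\chi(0)$. For $H\in\mathbb N$, let $\tilde y$ be the $2H$-periodic extension of $\chi((t-t_0)/H)y(t)$.

Then $\|L\tilde y\|\le1+O(1/H)$. Since $|\theta|<1$, for large $H$ the function $L(E-\theta\tilde y)$ has the sign of the square wave. So $E-\theta\tilde y$ has at most $2H$ zeros per period. But it vanishes at $t_0$ and at $2H$ integers. ■

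**Lemma 7.** Every hidden motion of this plant with $\|a\|=1$ has a square wave as input and a translate of $E$ as output.

*Proof:* Suppose $P(\tau,e^{i\omega})v=0$ with $v\ne0$ and $0\le\omega\le\pi$. The input part of $v$ is nonzero by (2). So there is a hidden motion with held values $\cos(k\omega+\phi)$, and we choose $\phi$ so that none of them is zero.

On $[0,H]$ this input changes sign at most $\omega H/\pi+O(1)$ times, while the output has $H+1$ zeros. Rolle's theorem forces $\omega=\pi$. Hence $-1$ is the only possible zero on the unit circle, and Lemma 1(a) completes the proof. ■

Let $e_r=\|E\|$ for $L=\partial^r$. These are the Favard constants divided by $\pi^r$, so $e_1=1/2$, $e_2=1/8$, and $e_3=1/24$.

**Theorem 3.** Let the plant be minimal, with one input and one output.

(a) Suppose that $G$ has real poles and no zeros, and let $W=C$. For every $T_s>0$,

$$D_0=0\quad\text{for }R\le1,\qquad\lim_{R\downarrow1}D_0=D_\infty.$$

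The limit is the peak of the antiperiodic response to a unit square wave that switches every $T_s$.

(b) Suppose that $G$ has relative degree $r$ and no zeros on the imaginary axis. For small $T_s$, we have $D_0=0$ for $R\le1$. As $T_s\to0$ and $R\downarrow1$ in any manner,

$$D_0\sim D_\infty\sim|CA^{r-1}B|\,e_rT_s^r\qquad\text{for }W=C.$$

If $r\ge2$, then also $D_0\sim D_\infty\sim|B|\,T_s/2$ for $W=I$.

*Proof:* In both cases the step response has no zero in $(0,T_s]$. If $R\le1$ and the first nonzero hold interval starts at $s_0$, the sample in $(s_0,s_0+T_s]$ is therefore nonzero. Hence $D_0=0$.

If $R>1$, item 1 in the proof of Theorem 1 alone has a nonzero solution for large $H$. This gives a zero-stealthy attack on which $|a|$ attains its maximum 1. We call it a *saturating attack*.

(a) Rescale time and output to the normalization above. By (2) and Lemma 6, $D_\infty\le\|E\|$. As $R\downarrow1$, shift the saturating attacks to a cluster where $|a|$ reaches 1. By Lemmas 1(b) and 7, their outputs converge along subsequences to translates of $E$. So $\liminf D_0\ge\|E\|$.

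(b) Write $T=T_s$ and $b=CA^{r-1}B$. For small $T$ the pair $(C,e^{AT})$ is observable. By (2), any measurable zero-stealthy attack with $\|a\|\le1$ then has a bounded state. In the normal form of the plant,

$$y^{(r)}=ba+\sum_{k<r}\mu_ky^{(k)}+c_0^T\zeta,\qquad\dot\zeta=Q\zeta+b_0y,$$

the eigenvalues of $Q$ are the zeros of $G$. None is imaginary and $\zeta$ is bounded on $\mathbb R$, so $\|\zeta\|=O(\|y\|)$ uniformly in $T$.

For $k<r$, Rolle's theorem gives a zero of $y^{(k)}$ in every closed interval of length $(k+1)T$. Hence $\|y^{(k)}\|\le(k+1)T\|y^{(k+1)}\|$. It follows that $\|y^{(r)}-ba\|=O(T)\|y^{(r)}\|$, and so this norm is $O(T)$.

Thus $Y(t)=y(Tt)/(bT^r)$ vanishes on $\mathbb Z$, has uniformly bounded derivatives up to order $r$, and satisfies

$$Y^{(r)}(t)=a(Tt)+O(T). \tag{8}$$

Lemma 6 with $L=\partial^r$ gives $\|Y\|\le(1+O(T))e_r$.

Now take saturating attacks with $T\to0$ and $R\downarrow1$, shifted as in (a). By (8) and the Arzelà–Ascoli theorem, a subsequence of $(Y,\dots,Y^{(r-1)})$ converges to a hidden motion of $1/s^r$ with $\|a\|=1$. By Lemma 7, the limit of $Y$ is a translate of $E$. This proves the claim for $W=C$.

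For $W=I$ and $r\ge2$, the normal form and the estimates above give

$$x=\frac Bb\,y^{(r-1)}+O(T^2).$$

Kolmogorov's inequality [13] states that $\|f\|\le e_r$ and $\|f^{(r)}\|\le1$ imply $\|f^{(r-1)}\|\le\|E^{(r-1)}\|=1/2$. Hence $\|Y^{(r-1)}\|\le(1+O(T))/2$ for every such attack. The saturating attacks reach $1/2$ in the limit. ■

## V. Examples

Throughout this section, $T_s=1$.

### A. Single and Double Integrators

Let $G=1/s$, $R=1+1/N$, and $\Delta=0$. On the $i$-th hold interval, $i=0,\dots,N$, apply the input $(-1)^i\binom Ni$. Then $y(iT_a)=(-1)^{i-1}T_a\binom{N-1}{i-1}$, and the output returns to zero at the end. For $j\le N$, the $j$-th sample lies at the fraction $j/N$ of the $j$-th hold interval, so

$$y(j)=(-1)^{j-1}T_a\left[\binom{N-1}{j-1}-\frac jN\binom Nj\right]=0.$$

The binomial coefficients display the Gaussian envelope of Lemma 3. For odd $N$, scaling to $\|a\|=1$ gives $\|y\|=T_a(N+1)/(2N)=1/2=D_\infty$. A skew of one part per million thus achieves the full damage.

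For $G=1/s^2$, the output damage is not monotone in $R$. It tends to $1/8$ as $R\downarrow1$, but it is strictly smaller at every non-integer $R$.

To see this, suppose that $D_0=1/8$. Compactness gives a bounded trajectory with zero samples and $|y(t_0)|=1/8$, say with $t_0\in[0,1]$. The Green's function on $[0,1]$ has constant sign and mass $t_0(1-t_0)/2$, so $a$ is saturated there, say $a=-1$. Then $\dot y(1)=-1/2$, and $y(2)=0$ forces $a=1$ on $[1,2]$. In the same way $a=-1$ on $[2,3]$. So 1 and 2 are both actuation times, and $R$ is an integer.

### B. Multivariable Plants without Outward Crossings

Let $G(s)=\sum_kM_k/(s+\lambda_k)$, where $\lambda_k>0$, the $M_k$ are symmetric positive semidefinite, and $\sum_kM_k\succ0$. Such models describe RC networks. For a minimal realization, the zeros of $\det P$ on the unit circle are those of the determinant of

$$Z(\tau,z)=\sum_k\frac{M_k}{\lambda_k}\left(1-e^{-\lambda_k\tau}\frac{z-1}{z-e^{-\lambda_k}}\right).$$

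For non-real $z$, the imaginary part of $Z$ is definite. At $z=1$ we have $Z=G(0)\succ0$. At $z=-1$ we have $\partial_\tau Z\succ0$ and $\partial_zZ\prec0$, and $Z$ passes from negative definite at $\tau=0$ to positive definite at $\tau=1$.

So each of the $p$ eigenvalues of $Z(\tau,-1)$ vanishes exactly once. If they do so at distinct offsets, Assumption 2 holds and all crossings are inward. Theorem 1 then gives the exact limit.

### C. An Attack without Redundancy

Consider the stable minimum-phase plant

$$G_2(s)=\frac{\lambda s+\lambda^2+36\pi^2}{(s+\lambda)^2+36\pi^2},\qquad\lambda=\ln2,$$

with $W=C$. Its step response is $1-\psi(t)$, where $\psi(t)=2^{-t}\cos6\pi t$. We chose $e^A=I/2$ to make the formulas explicit. Besides the fixed zero $1/2$, the pencil has the zero

$$z(\tau)=\frac{1/2-\psi(\tau)}{1-\psi(\tau)}.$$

This zero lies outside the closed unit disk exactly when $\psi>3/4$.

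The function $\psi$ decreases from 1 to 0 on $[0,1/12]$ and is nonpositive on $[1/12,1/4]$. It is strictly log-concave on $(1/4,5/12)$ with $\psi(1/3)>3/4$, and it stays below $3/4$ afterward. So there are exactly three crossings $\tau^{(1)}<\tau^{(2)}<\tau^{(3)}<1/2$. They are inward, outward, and inward, and being transversal they persist under small perturbations of the plant. All three occur at $z=-1$, so all have the same gain $g>0$, the peak of the square-wave response.

For $R<1$ we have $D_0=0$, since the step response is positive. Nevertheless, Theorem 2(a) gives attacks whose damage tends to $g$ as $R\uparrow1$, and whose samples are at most $e^{-\sigma/(1-R)}$.

### D. Both Bounds of Theorem 1 Are Attained

Let

$$y_1=\frac1s\,a_1+\frac K{s+\lambda'}\,a_2,\qquad y_2=G_2(s)\,a_2,$$

and measure the damage on $y_2$. Here $m=2$. The crossings are the three above, together with an inward crossing at $\tau=1/2$, where $a_2=0$ and the gain is zero.

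At $\tau^{(i)}$ the hidden motion has $a_1=\theta_ia_2$, and its gain is $g/\max(1,|\theta_i|)$. The number $\theta_i$ is a nonzero multiple of $K$ times the square-wave response of $1/(s+\lambda')$ at $\tau^{(i)}$. In $[0,1)$ that response vanishes only at $\frac1{\lambda'}\ln\frac2{1+e^{-\lambda'}}$, which takes every value in $(0,1/2)$ as $\lambda'>0$ varies. For large $K$, we can therefore give either of $\tau^{(1)},\tau^{(3)}$ the gain $g$ and the other a smaller positive gain.

A zero-stealthy attack cannot use $\tau^{(3)}$. Since $e^A=I/2$ for $G_2$, the conditions $y_2(k)=y_2(k+1)=0$ say exactly that consecutive values of $a_2$ differ by the factor $z(\tau_{k+1}/(1+\epsilon))$, as long as the offset does not wrap around. These factors satisfy:

- $|z|\le3/4$ on $[1/12,1/4]$;
- $|z|\le2.15$ on $[\tau^{(2)},\tau^{(3)}]$, because $\psi\le2^{-1/4}$ there;
- $|z|\le1$ on the rest of $[1/12,1/2]$.

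The second interval has length less than $1/20$, because $\cos6\pi\tau\ge\frac34\,2^{1/4}$ on it. Since $\frac1{20}\ln2.15<\frac16\ln\frac43$, the input $a_2$ is exponentially small in $1/\epsilon$ near $\tau^{(3)}$.

The proofs of Lemma 4(a) and Theorem 1 now show that $D_0$ tends to the gain at $\tau^{(1)}$. For one choice of $\lambda'$ this limit is $g_2<g_{\rm in}$, and for the other it is $g_{\rm in}>g_2$. In the first case, an exponentially small threshold strictly increases the limiting damage.

## VI. Concluding Remark and Future Works

Saturation does not make a small input redundancy harmless. For the plants of Theorem 3, an arbitrarily small skew gives the attacker asymptotically all that an unlimited actuation rate would give. For multivariable plants satisfying Assumptions 1 and 2, the limiting damage is controlled by the zeros of the pencil $P(\tau,z)$ on the unit circle.

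Theorem 2 also tells when a slightly faster sensor helps. The damage tends to zero if there is no outward crossing and the squared threshold is negligible compared with the skew. It does not if an outward crossing has positive gain and the threshold exceeds $e^{-\sigma/|\epsilon|}$.

Three questions remain open. When $g_m<g_{\rm in}$, we have only bounded the zero-stealthy damage, and Section V-D suggests that its limit depends on the zeros far from the unit circle. We have not determined the limit for thresholds of exact order $\sqrt{|\epsilon|}$. Finally, plants with $p>q$ have a fixed zero at $z=1$ and require a different analysis.
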